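# On the Hardness of Canonical Approximate Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

With an NP oracle, a randomized algorithm can approximate the model count of a formula within any constant factor in polynomial time. Its answer, however, may change from one run to the next. Whether the answer can be made *canonical*, that is, a fixed function of the formula that is returned with high probability, is an open question about Stockmeyer's algorithm. It is also a gap in the classification of counting relaxations by Chakraborty, Meel and Vardi, who regard deterministic multiplicative estimates as beyond $\mathsf{BPP}^{\mathsf{NP}}$ but give no lower bound.

We settle the question for all algorithms that use the formula as a black box. On $n$ variables, a canonical estimate within a factor $\kappa$ requires time $\Omega((2^n/\kappa^2n)^{1/3})$, even with adaptive NP calls and two-sided error. Thus, in polynomial time, one cannot beat by more than a polynomial factor the algorithm that tests satisfiability and answers $0$ or $2^{n/2}$. We obtain an exponential bound for canonical posterior inference, and an oracle relative to which gapped threshold counting is solved by no language in $\mathsf{BPP}^{\mathsf{NP}}$. Finally, we determine, up to a polynomial, the canonical black-box complexity of every monotone relaxation of model counting.

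## 1 Introduction

Many inference tasks reduce to counting the models of a propositional formula. Exact counting is #P-hard, so tools that offer guarantees solve a relaxed problem, usually by combining random hashing with a SAT solver (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986; Chakraborty, Meel, and Vardi 2013). Two runs of such a tool can both meet its guarantee and still lead to opposite decisions. This is a difficulty whenever a decision must be reproduced by another party. Fixing the random seed once and for all removes the disagreement, but gives up the guarantee for every formula.

Chakraborty, Meel, and Vardi (2019) asked which relaxations of counting an NP oracle makes easy, taking $\mathsf{BPP}^{\mathsf{NP}}$ as the standard of efficiency. Their thesis is that two concessions are needed together: the tolerance must be multiplicative, and the estimate must be random. Their hardness theorems for additive and threshold relaxations support the first half. For the second half, they observe that the known algorithm for deterministic multiplicative estimates uses a $\Sigma_2^{\mathsf P}$ oracle. This leaves open whether a $\mathsf{BPP}^{\mathsf{NP}}$ algorithm can compute a deterministic estimate, using its coins only internally. Such an algorithm is called pseudodeterministic, or canonical. Dixon, Pavan, and Vinodchandran (2018) also left the existence of a canonical version of Stockmeyer's algorithm open.

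Recent work gives some reason to expect one. Li (2024), building on Chen, Hirahara, and Ren (2024), found a canonical algorithm with an NP oracle for range avoidance. It yields canonical estimates of the count with *additive* error $2^n/\mathrm{poly}(n)$. Like the hashing-based counters, it uses the formula only as a black box.

We prove that no black-box algorithm does the same for multiplicative error. The lower bound is exponential, and remains so for approximation factors as large as $2^{0.49n}$ (Theorem 6). Every efficient black-box counter has an input on which two runs agree with probability at most $1/2+o(1)$, which is optimal (Corollary 7). Posterior probabilities are hard to estimate canonically even within additive error $0.49$ (Corollary 8). Consequently, no relativizing technique can give a canonical version of Stockmeyer's algorithm (Theorem 9). These results follow from one structural theorem: a value that an efficient canonical algorithm returns on most sparse random sets is also returned on some very small set (Theorem 4).

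We then classify all relaxations whose error bounds are monotone in the count (Theorem 12). An efficient canonical algorithm can list a few solutions, list a few non-solutions, and estimate the density of solutions additively. We show that these three operations account for every such relaxation it can solve.

Some restriction like the black-box one is unavoidable. Under standard circuit lower bound assumptions, the count of an explicit formula can be approximated in $\mathsf{FP}^{\mathsf{NP}}$ (Shaltiel and Umans 2006). Our results show that any such algorithm must exploit the fact that the formula has a short description.

Section 2 fixes the model, and Section 3 reviews earlier work. Section 4 proves the lower bounds. Section 5 gives upper bounds and the classification, and Section 6 lists what remains open.

## 2 Preliminaries

Let $\varphi$ be a formula on $n$ variables. We write $U=\{0,1\}^n$, $N=2^n$, and $S\subseteq U$ for the set of models of $\varphi$. We abbreviate $S\setminus\{x\}$ to $S-x$. A family of sets is *down-closed* if it contains all subsets of its members.

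### 2.1 Relaxations

A (monotone) *relaxation* $\mathcal R$ is a pair of nondecreasing functions $\mathsf{lo}\le\mathsf{hi}$ on $\{0,\dots,N\}$. An output is *acceptable* for $S$ if it lies in $[\mathsf{lo}(|S|),\mathsf{hi}(|S|)]$. An algorithm *solves* $\mathcal R$ if, for every $S$, its output is acceptable with probability at least $2/3$. The problems of Chakraborty, Meel, and Vardi (2019) fit this form.

1. **Additive relaxations.** The interval for count $k$ is $[k-\varepsilon,k+\varepsilon]$. The problem is AAMC if the estimate must be deterministic, and PAAMC otherwise.
2. **Multiplicative relaxations.** The interval is $[k/\kappa,\kappa k]$, where $\kappa\ge1$. The problem is MAMC if the estimate must be deterministic, and PACMC otherwise.
3. **Threshold relaxations.** In $\alpha$-PMT with integer threshold $c\ge 1$, the output must be $1$ if $k\ge c$ and $0$ if $k\le\alpha c$.

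For integers $0\le a<b\le N$, an algorithm *separates $a$ from $b$* if it outputs $0$ when $|S|\le a$ and $1$ when $|S|\ge b$, in each case with probability at least $2/3$.

### 2.2 Black-box algorithms

A *term* is a pair $(P,Q)$ of disjoint subsets of $U$. The set $S$ *satisfies* it if $P\subseteq S$ and $Q\cap S=\emptyset$. A *query* is a finite list of terms. Its *width* is the largest value of $|P|+|Q|$ in the list, or $1$ if that is larger. The *reply* is the first term that $S$ satisfies, or $\bot$ if there is none.

A *query tree* has a query at each internal node, a child for each listed term and for $\bot$, and an output at each leaf. Its *cost* is the largest total width along a path. A *black-box algorithm of cost $T$*, for an integer $T\ge1$, is a finitely supported distribution over query trees of cost at most $T$. These definitions make sense over any finite universe.

To see what this covers, consider an NP call on a circuit with $w$ gates that evaluate $\varphi$. Each input, together with a consistent choice of values for those gates that makes the circuit accept, gives a term with at most $w$ elements. Hence a randomized machine that runs in time $T$, and accesses $\varphi$ only through such gates and direct evaluations, has cost at most $T$. Calls may be adaptive, may return witnesses, and may contain many copies of $\varphi$ and of $\neg\varphi$. Side constraints and all other computation are free. Sorting the list models a MaxSAT solver, and shuffling it models a uniform sampler.

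Two operations preserve cost: replacing $S$ by its complement (exchange $P$ and $Q$), and fixing the membership of some points (simplify the terms).

### 2.3 Canonical algorithms

An algorithm $A$ *computes* a function $F$ *with error* $\delta$ if $\Pr[A(S)\ne F(S)]\le\delta$ for **every** $S\subseteq U$. It is *canonical* if it computes some function with error $1/3$. By Hoeffding's inequality, the most frequent output of $51$ runs then has error at most $1/16$.

A canonical algorithm that separates $a$ from $b$ may give either answer on each set of intermediate size. It must only give that answer consistently.

### 2.4 Remark on weighted and projected counting

Model counting is a special case of both weighted and projected model counting. Our lower bounds therefore apply to these problems too.

## 3 Related work

Gat and Goldwasser (2011) introduced pseudodeterministic algorithms. Goldreich, Goldwasser, and Ron (2013) showed by a sensitivity argument that, without an NP oracle, even additive estimates are hard to make canonical. Dixon, Pavan, and Vinodchandran (2018) showed that a canonical version of Stockmeyer's algorithm would imply new circuit lower bounds. They also showed that an approximation algorithm needs only a constant number of influential random bits. Goldreich (2019) studied algorithms that may return one of a few answers, and Dixon et al. (2022) related canonical estimation to solving promise problems by languages. These works give no lower bound for canonical counting with an NP oracle.

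The closest lower bounds are the oracle separations $\mathsf{AM}\not\subseteq\Sigma_2^{\mathsf P}$ (Santha 1989) and $\mathsf{SBP}\not\subseteq\Sigma_2^{\mathsf P}$ (Böhler, Glaßer, and Meister 2006), where SBP is the class defined by gapped threshold counting. The latter rules out deterministic and zero-error black-box counters with an NP oracle. It does not cover two-sided error, and Section 4.3 shows that no general simulation can bridge the difference. For counters that need not be canonical, Chakraborty et al. (2023) proved that $\tilde\Omega(\log n)$ SAT calls are necessary. In a different setting, Korten et al. (2026) separated relativized theories of bounded arithmetic for additive and multiplicative counting.

Our upper bounds rest on Li's algorithm and on Korten's (2021) reduction from pseudorandom generators to range avoidance. Hirsch and Volkovich (2025) use this route to replace promise-MA oracles by languages. We claim no novelty for the additive estimator in Lemma 11.

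Our lower bound alternates between moving an input distribution slightly and conditioning on a computation that is almost always correct. This outline appears in lower bounds for pseudodeterministic parity decision trees and communication protocols (Gavinsky 2025; Göös et al. 2025). Those bounds concern additive gaps, which an NP oracle makes easy. The new ingredient here is an invariant that survives unsatisfiability replies, each of which can constrain the whole input. The invariant is a discrete form of the local stability condition for point processes (Kendall and Møller 2000).

## 4 Hardness of Canonical Counting

Suppose that $F$ is $1$ on large sets and $0$ on small ones, and take a minimal set $S$ with $F(S)=1$. Deleting any element changes the answer. If $\varphi$ occurred only positively in queries, each element of $S$ would have to appear in a reply with constant probability, and we would be done.

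Negative occurrences break this argument. The set may be so structured that one NP call can name an element that has gone missing. This does happen, since the argument would otherwise rule out additive estimates as well. We therefore shrink a sparse random set slowly, in a way that keeps almost all of its elements unpredictable.

### 4.1 Shrinking the solution set

In this subsection $U$ is any nonempty finite set.

**Definition 1.** *Let $C\subseteq U$ and $\lambda>0$. A distribution $\nu$ on subsets of $U$ is $(C,\lambda)$-stable if every set in its support contains $C$, and*
$$\nu(S)\le\lambda\,\nu(S-x)\qquad\text{for all } S\subseteq U \text{ and } x\in S\setminus C .$$

**Lemma 1.** *Let $S$ have a $(C,\lambda)$-stable distribution $\nu$.*

*(a) $\Pr[x\in S]\le\lambda$ for every $x\notin C$.*

*(b) Let $K\supseteq C$ and let $\mathcal D$ be down-closed. If the event "$K\subseteq S$ and $S\in\mathcal D$" has positive probability, then conditioning on it gives a $(K,\lambda)$-stable distribution.*

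*(c) Deleting each element of $S\setminus C$ independently with probability $\gamma<1$ gives a $(C,(1-\gamma)\lambda)$-stable distribution.*

*Proof.* For (a), sum the defining inequality over the sets that contain $x$. For (b), if $S$ is in the event and $x\in S\setminus K$, then $S-x$ is also in the event. Both sides of the inequality are thus divided by the same number.

For (c), the new probability of a set $Z\supseteq C$ is
$$\nu'(Z)=(1-\gamma)^{|Z\setminus C|}\sum_{B\subseteq U\setminus Z}\gamma^{|B|}\,\nu(Z\cup B).$$
For $x\in Z\setminus C$, we have $\nu(Z\cup B)\le\lambda\,\nu((Z-x)\cup B)$. Every $B$ in this sum also occurs in the sum for $\nu'(Z-x)$, whose leading factor has one fewer power of $1-\gamma$. Hence $\nu'(Z)\le(1-\gamma)\lambda\,\nu'(Z-x)$. □

Part (b) loses nothing, however unlikely the event is. The inputs that reach a node of a query tree need not form an event of this kind, so we change the way the tree is run.

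**Definition 2.** *Let $D$ be a query tree and $C\subseteq S$. The optimistic run of $D$ on $S$ from $C$ keeps a set $K$, initially $C$. A term $(P,Q)$ is live if $Q\cap K=\emptyset$. At each query, the run replies with the first live term such that $P\subseteq S$, and adds $P$ to $K$. If there is no such term, it replies $\bot$. Its output is denoted $D^C(S)$.*

Thus the optimistic run assumes that an element of $Q$ is absent unless it is already known to be present.

**Lemma 2.** *Let $D$ have cost at most $T$, and fix $C$.*

*(a) For each node $u$ reached by some optimistic run, there are a set $K_u\supseteq C$ with $|K_u\setminus C|\le T$ and a down-closed family $\mathcal D_u$ such that the run on $S\supseteq C$ reaches $u$ exactly when $K_u\subseteq S$ and $S\in\mathcal D_u$.*

*(b) If $S$ has a $(C,\lambda)$-stable distribution, then $\Pr[D^C(S)\ne D(S)]\le\lambda T$.*

*Proof.* (a) Let $K_u$ be the union of $C$ and the sets $P$ in the replies on the path to $u$. The path determines $K$ at each step, and hence which terms are live. The run follows the path exactly when $K_u\subseteq S$ and $P'\not\subseteq S$ for every live term $(P',Q')$ that is passed over. A reply of $\bot$ passes over all live terms. The conditions $P'\not\subseteq S$ define a down-closed family.

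(b) Throughout the run $K\subseteq S$, so every term that $S$ satisfies is live. An optimistic reply is therefore the true reply if it is $\bot$ or a term that $S$ satisfies. So the two runs can differ only if some optimistic reply $(P,Q)$ has $Q\cap S\ne\emptyset$.

Suppose node $u$ is entered by the reply $(P_u,Q_u)$. This term was live and $P_u\cap Q_u=\emptyset$, so $Q_u\cap K_u=\emptyset$. Given that the optimistic run reaches $u$, the distribution of $S$ is $(K_u,\lambda)$-stable, by part (a) and Lemma 1(b). By Lemma 1(a), $S$ then meets $Q_u$ with probability at most $\lambda|Q_u|$. Summing over such nodes, the runs differ with probability at most
$$\lambda\sum_u\Pr[\text{the optimistic run reaches }u]\cdot|Q_u|\le\lambda T,$$
because the sizes $|Q_u|$ sum to at most $T$ along any path. □

The next lemma lowers $\lambda$ without lowering the probability of a chosen answer. It is where we use the fact that the error is small on every input.

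**Lemma 3.** *Let an algorithm of cost $T$ compute $F$ with error $1/16$. Let $\lambda\le1/(16T)$ and $\gamma=1/(8T)$. Suppose that $F=v$ with probability at least $3/4$ under some $(C,\lambda)$-stable distribution. Then the same holds under some $(C',(1-\gamma)\lambda)$-stable distribution with $|C'|\le|C|+T$.*

*Proof.* Draw $S$ from the given distribution. Obtain $S'$ by deleting each element of $S\setminus C$ independently with probability $\gamma$. Draw the algorithm's tree $D$ independently of both. By Lemma 1(c), the distribution of $S'$ is $(C,(1-\gamma)\lambda)$-stable. Lemma 2(b) and the error bound give
$$\Pr[D^C(S)\ne F(S)]\le\tfrac18,\qquad\Pr[D^C(S')\ne F(S')]\le\tfrac18. \tag{1}$$

Let $u$ be the leaf of the optimistic run on $S$. With probability at least $1-\gamma T=7/8$, no element of $K_u\setminus C$ is deleted. In that case $K_u\subseteq S'\subseteq S$, so the optimistic run on $S'$ also reaches $u$, by Lemma 2(a). With the first inequality in (1), this gives
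$$\Pr[D^C(S')=v]\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12 .$$
The second inequality in (1) now gives
$$\Pr[F(S')\ne v\mid D^C(S')=v]\le\tfrac14 .$$

Partition the event $D^C(S')=v$ according to the tree $D$ and the leaf $u'$ of its optimistic run on $S'$. On some part of positive probability, the conditional probability of $F(S')\ne v$ is at most $1/4$. Since $D$ is independent of $S'$, conditioning on this part amounts to conditioning $S'$ on $K_{u'}\subseteq S'$ and $S'\in\mathcal D_{u'}$. By Lemma 1(b), the resulting distribution is $(K_{u'},(1-\gamma)\lambda)$-stable. Take $C'=K_{u'}$. □

**Theorem 4.** *Let an algorithm of cost $T$ compute $F$ with error $1/16$. Let $X$ contain each element of $U$ independently with probability $1/(17T)$. If $\Pr[F(X)=v]\ge3/4$, then $F(C)=v$ for some set $C$ with $|C|\le8T^2\ln|U|$.*

*Proof.* The distribution of $X$ is $(\emptyset,1/(16T))$-stable, since $1/(17T-1)\le1/(16T)$. Apply Lemma 3 a total of $m=\lfloor8T\ln|U|\rfloor$ times. We obtain a $(C,\lambda)$-stable distribution under which $F(S)=v$ with probability at least $3/4$, where $|C|\le mT$ and
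$$\lambda\le\frac{e^{-m/(8T)}}{16T}\le\frac1{8|U|}.$$
By Lemma 1(a), $S=C$ with probability at least $7/8$. The two events intersect, so $F(C)=v$. □

### 4.2 Hardness of MAMC and of inference

**Lemma 5.** *Over a universe of size $M\le2^n$, a canonical algorithm that separates $a$ from $b$ has cost*
$$\Omega\Big(\min\big\{\sqrt{(a+1)/n},\ M/b\big\}\Big).$$

*Proof.* Reduce the error to $1/16$, which multiplies the cost by $51$. Let $T$ be the new cost and $F$ the function computed. Suppose that both $6T^2n<a+1$ and $M/(17T)\ge16b$.

The size of the random set $X$ in Theorem 4 has mean $\mu\ge16b$ and variance at most $\mu$. By Chebyshev's inequality,
$$\Pr[|X|<b]\le\Pr[|X|<\mu/2]\le4/\mu\le1/4 .$$
So $F(X)=1$ with probability at least $3/4$. Theorem 4 gives a set $C$ with $F(C)=1$ and $|C|\le 8T^2\ln M\le6T^2n<a+1$. This is a contradiction, so one of the two supposed inequalities fails. □

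**Theorem 6.** *Every canonical black-box algorithm that approximates the model count within a factor $\kappa\ge 1$ has cost $\Omega(t)$, where $t=(2^n/(\kappa^2n))^{1/3}$.*

*Proof.* We may assume $t\ge2$. Put $a=\lfloor nt^2\rfloor$ and $b=\lfloor\kappa^2a\rfloor+1$. Then $b\le2\kappa^2nt^2=2N/t\le N$. An acceptable estimate is at most $\kappa a$ when $|S|\le a$, and exceeds $\kappa a$ when $|S|\ge b$. Comparing the estimate with $\kappa a$ thus separates $a$ from $b$ canonically. Since $\sqrt{(a+1)/n}\ge t$ and $N/b\ge t/2$, Lemma 5 gives the bound. □

Polynomial cost therefore forces $\kappa\ge2^{n/2}/\mathrm{poly}(n)$. A single satisfiability test achieves $\kappa=2^{n/2}$.

**Corollary 7.** *Let a black-box algorithm of cost $T$ solve the multiplicative relaxation with factor $\kappa$, and let $t$ be as above. On some input, no output has probability above $1/2+O(\sqrt{T/t})$. The same bound holds for the probability that two independent runs agree on that input.*

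*Proof.* Let $1/2+\varepsilon$ be the minimum over $S$ of the largest output probability, and suppose $\varepsilon>0$. The most likely output is always acceptable, as unacceptable outputs have total probability at most $1/3$. The most frequent output of $O(\varepsilon^{-2})$ runs is then a canonical estimate. So $T/\varepsilon^2=\Omega(t)$ by Theorem 6. Two runs agree with probability at most the largest output probability. □

The constant $1/2$ is optimal, by the usual rounding argument (see Goldreich 2019). Estimate the count within a factor $1.1$ with confidence $1-\delta$, and round the binary logarithm of a nonzero estimate to the nearest integer. Successful runs give at most two values, each within a factor $2$ of the count. One of them has probability at least $(1-\delta)/2$.

For $S\neq\emptyset$, the *posterior* $\Pr[x_1=1\mid\varphi]$ is the fraction of $S$ whose first bit is $1$.

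**Corollary 8.** *For fixed $0<\eta\le1/2$, every canonical black-box algorithm that estimates the posterior within additive error $1/2-\eta$ has cost $\Omega((2^n/n)^{1/3})$.*

*Proof.* Let $n$ be large. Fix the part of $S$ with first bit $0$ to be a set of size $s=\lceil n^{1/3}N^{2/3}\rceil$. If the other part has size $k$, the posterior is $k/(k+s)$. This is below $\eta$ for $k\le\eta s$ and above $1-\eta$ for $k\ge s/\eta$. Comparing the estimate with $1/2$ therefore separates $\lfloor\eta s\rfloor$ from $\lceil s/\eta\rceil$ over a universe of size $N/2$. Apply Lemma 5. □

Relative to an oracle $O$, formulas are circuits with $O$-gates, and the NP oracle decides their satisfiability. Write $O_n=O\cap\{0,1\}^n$.

**Theorem 9.** *There is an oracle $O$ for which no language $L\in\mathsf{BPP}^{\mathsf{NP}^O}$ satisfies, for all large $n$,*
$$|O_n|\ge2^{n-\sqrt n}\Rightarrow1^n\in L,\qquad|O_n|\le2^{\sqrt n}\Rightarrow1^n\notin L .$$
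*Hence, relative to $O$, no language in $\mathsf{BPP}^{\mathsf{NP}}$ solves $\alpha$-PMT for any fixed $0<\alpha<1$, and no canonical polynomial-time algorithm with an NP oracle approximates counts within a factor $2^{0.49n}$.*

*Proof.* List the clocked polynomial-time probabilistic oracle machines so that each appears infinitely often. At each stage, take the next machine and an $n$ beyond all lengths fixed so far. Make $O$ empty at every unfixed length other than $n$ that the machine or its NP calls can reach on input $1^n$. The machine is now a black-box algorithm of polynomial cost with input $S=O_n$.

By Lemma 5, separating $\lfloor2^{\sqrt n}\rfloor$ from $\lceil2^{n-\sqrt n}\rceil$ canonically has superpolynomial cost. So if $n$ is large enough, there is an $S$ on which the acceptance probability lies strictly between $1/3$ and $2/3$, or on which the likely answer is wrong. Set $O_n=S$. Later stages do not affect this computation.

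Either algorithm in the last sentence of the theorem would give such a language $L$ when applied to a single $O$-gate on $n$ inputs. For $\alpha$-PMT use the threshold $2^{\lfloor n/2\rfloor}$, and for the counter compare the estimate with that threshold. □

Chakraborty, Meel, and Vardi (2019, Theorem 5) place $\alpha$-PMT in $\mathsf{BPP}^{\mathsf{NP}}$ for $\alpha<1/4$, with no requirement on inputs inside the gap. Theorem 9 shows that, relative to an oracle, this freedom is essential. In the same way, promise-SBP and promise-AM contain a problem with no solution in $\mathsf{BPP}^{\mathsf{NP}}$ relative to $O$.

### 4.3 Comparison with $\Sigma_2$ lower bounds

In ordinary query complexity, a total function with an efficient randomized algorithm has short certificates. If the analogue held one level up, the qualitative form of our results would follow from the known $\Sigma_2$ lower bounds. It does not hold. Say that $F$ has *$\Sigma_2$-cost* at most $T$ if it is a disjunction of at most $2^T$ CNFs of width at most $T$ in the variables "$x\in S$".

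**Proposition 10.** *For infinitely many $n$, some Boolean function $F$ has a canonical algorithm of cost $O(n)$ but has $\Sigma_2$-cost $2^{\Omega(n/\log n)}$.*

*Proof.* For $m\ge1$, let $q$ be the least power of two with $q\ge m+2$. Let $V=\mathbb F_q^m$, let $E$ be the extension field of $\mathbb F_q$ of size $q^m$, and let $U=V\times E$. Thus $n=2m\log_2 q$. Let $\mathcal L$ be the $E$-linear space of functions $V\to E$ that sum to zero on every line. It contains all polynomials of degree at most $q-2$, including the multilinear ones, so $\dim\mathcal L\ge2^m$. Put $F(S)=1$ when $S$ is the graph of a member of $\mathcal L$.

The algorithm makes three checks.

1. A query of width $2$ checks that $S$ is the graph of a partial function $g$.
2. A query of width $q$ checks that whenever $g$ is defined on $q-1$ points of a line, $S$ assigns the last point the value that makes the sum zero.
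3. Queries of width $1$ check that $g$ is defined at $2q$ random points.

If $F(S)=1$, all checks pass. If $F(S)=0$ and the first two pass, then $g$ is undefined at some point. At least $q^{m-1}$ lines pass through that point, and each contains another undefined point. So $g$ is undefined on at least a $1/q$ fraction of $V$, and the third check passes with probability at most $e^{-2}$.

The lower bound is a top-down argument in the style of Håstad, Jukna, and Pudlák (1995). Suppose the $\Sigma_2$-cost is $T<2^m$, so that $|E|\ge2T$. Some CNF $\Phi$ in the disjunction accepts the graphs of a set $\mathcal A\subseteq\mathcal L$ of density at least $2^{-T}$. Let $\mathcal L_P$ be the affine space of members of $\mathcal L$ whose graphs contain $P$, and start with $P=\emptyset$.

While $P$ falsifies a clause of $\Phi$, every member of $\mathcal A\cap\mathcal L_P$ satisfies one of that clause's at most $T$ positive literals. Add to $P$ the element named by the most frequently satisfied one. Either $\mathcal L_P$ is unchanged, or its dimension drops by one and the density of $\mathcal A$ in it grows by a factor of at least $|E|/T\ge2$. The second case occurs at most $T$ times. Since $P$ grows at each step, the process ends with $\Phi$ accepting $P$ and $\dim\mathcal L_P\ge2^m-T>0$. Such a $P$ is not the graph of a total function, a contradiction. □

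## 5 Balancing Accuracy and Reproducibility

We now determine which relaxations do have efficient canonical algorithms. We use two published results.

- **Approximate counting** (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986). A black-box algorithm of cost $\mathrm{poly}(n,1/\eta)$ estimates $|S|$ within a factor $1+\eta$ with probability at least $5/6$.
- **Range avoidance** (Li 2024, Theorem 1.5 and Remark 4.9). A randomized polynomial-time algorithm with an NP oracle, given a circuit $G:\{0,1\}^m\to\{0,1\}^{m+1}$, outputs with probability at least $2/3$ a fixed string $y_G$ outside the range of $G$. The algorithm relativizes, so $G$ may contain $\varphi$-gates.

The following consequence uses Korten's (2021) reduction, which we recall to show that it is black-box.

**Lemma 11.** *For $0<\varepsilon\le1/2$, a canonical black-box algorithm estimates $|S|/N$ within additive error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

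*Proof.* Let $k=\lceil n^2(n+1)/\varepsilon^2\rceil$. Call $(y_1,\dots,y_k)\in U^k$ *bad* if the fraction of its entries in $S$ differs from $|S|/N$ by more than $\varepsilon$. For a bad sequence, Yao's (1982) hybrid argument gives an index $i$, a string $z\in\{0,1\}^{n-i+1}$ and a bit $\beta$ such that
$$y_j[i]=\varphi(y_j[1..i-1]\,z)\oplus\beta$$
for all but at most $(1/2-\varepsilon/n)k$ values of $j$. By Hoeffding's inequality, there are at most $2^ke^{-2k\varepsilon^2/n^2}\le2^{k-2n-2}$ possible sets of exceptions.

A bad sequence is determined by $(i,z,\beta)$, which takes at most $2n$ bits, by the rank of its exception set, and by its $k(n-1)$ bits outside position $i$. This is fewer than $kn$ bits in total. Decoding is done by a circuit of size $\mathrm{poly}(n,k)$ with $\varphi$-gates, whose range contains every bad sequence. Range avoidance gives a canonical sequence that is not bad. Output the fraction of its entries in $S$. □

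### 5.1 A classification of relaxations

Two counts $a<b$ *conflict* under $\mathcal R$ if $\mathsf{hi}(a)<\mathsf{lo}(b)$. A relaxation with no conflict is solved by a constant, so we assume there is one. Define
$$\Gamma(a,b)=\frac{\min\{b,\,N-a\}}{b-a},\qquad\Delta(a,b)=\min\Big\{a+1,\ N-b+1,\ \frac N{b-a}\Big\}.$$
Let $\Gamma$ and $\Delta$ be their maxima over conflicting pairs. Both are at least $1$.

**Theorem 12.** *For every relaxation $\mathcal R$:*

*(a) the least cost of a black-box algorithm that solves $\mathcal R$ is at least $\Gamma/6$ and at most $\mathrm{poly}(n,\Gamma)$;*

*(b) the least cost of a canonical black-box algorithm that solves $\mathcal R$ is $\Omega(\sqrt{\Delta/n})$ and at most $\mathrm{poly}(n,\Delta)$.*

*The constants and polynomials do not depend on $\mathcal R$.*

*Proof.* If $a<b$ conflict, testing whether the output is at least $\mathsf{lo}(b)$ separates $a$ from $b$, and does so canonically if the algorithm is canonical. Conversely, if a set $J$ of counts contains $|S|$ and no conflicting pair, then $\mathsf{lo}(\max J)$ is acceptable.

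*Lower bound in (a).* This is a standard coupling argument. Let an algorithm of cost $T$ separate $a$ from $b$. Choose a uniformly random pair $S'\subset S$ of sizes $a$ and $b$, and run the same random tree on both. The outputs differ with probability at least $1/3$. At the first query with different replies, the reply that is earlier in the list (with $\bot$ last) is a term that only one of the sets satisfies. It therefore mentions an element of $S\setminus S'$.

The replies on $S$ mention at most $T$ elements. Given $S$ and the tree, each lies in $S\setminus S'$ with probability at most $(b-a)/b$. For the replies on $S'$, the corresponding bound is $(b-a)/(N-a)$. Thus $1/3\le2T/\Gamma(a,b)$.

*Upper bound in (a).* Estimate both $|S|$ and $N-|S|$ within a factor $1+\eta$, where $\eta=1/(3\Gamma)$. Let $J$ be the set of counts consistent with both estimates. It contains $|S|$ with probability at least $2/3$. For $a<b$ in $J$, both $(b-a)/b$ and $(b-a)/(N-a)$ are at most $1-(1+\eta)^{-2}<1/\Gamma$. So $\Gamma(a,b)>\Gamma$, and the pair does not conflict.

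*Lower bound in (b).* Take a conflicting pair with $\Delta(a,b)=\Delta$. If $\Delta>N^{2/3}$, then $\Gamma(a,b)\ge\Delta^2/N\ge\sqrt\Delta$, and part (a) suffices.

Suppose $\Delta\le N^{2/3}$. Complementing the input replaces $(a,b)$ by $(N-b,N-a)$ and preserves $\Delta(a,b)$. So we may assume $a\le N-b$, and hence $a<N/2$. Put $a'=\lceil\Delta\rceil-1\le a$, and fix $a-a'$ points to lie in $S$. Over the remaining universe, of size $M\ge N/2$, we obtain a canonical algorithm that separates $a'$ from $b'=a'+b-a\le\Delta+N/\Delta$. Now $a'+1\ge\Delta$ and
$$M/b'\ge\tfrac14\min\{\Delta,\,N/\Delta\}\ge\tfrac14\sqrt\Delta .$$
Lemma 5 gives the bound.

*Upper bound in (b).* Let $d=\lceil\Delta\rceil$. Using blocking clauses, search for $d$ solutions and for $d$ non-solutions. If either search falls short, the count is known exactly. Otherwise, Lemma 11 gives a canonical $e$ with $|e-|S||\le N/(3\Delta)$. Let $J$ consist of the counts in $[d,N-d]$ within $N/(3\Delta)$ of $e$. Every pair $a<b$ in $J$ has $\Delta(a,b)>\Delta$, and so does not conflict. The output $\mathsf{lo}(\max J)$ is canonical. □

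For additive tolerance $1\le\varepsilon\le N/4$, both parameters are $\Theta(N/\varepsilon)$, so a canonical answer costs only polynomially more than a random one. For a constant factor $\kappa>1$, we have $\Gamma=O(1)$ but $\Delta=\Theta(2^{n/2})$.

### 5.2 Canonical thresholding

For $\alpha$-PMT with a large threshold, our bound is tight up to a factor polynomial in $n$.

**Theorem 13.** *Fix $0<\alpha<1$. For $1\le c\le N$, the least cost of a canonical black-box algorithm for $\alpha$-PMT with threshold $c$ is*
$$\Omega\big(\min\{\sqrt{c/n},\,N/c\}\big)\quad\text{and at most}\quad\min\{c,\,N/c\}\cdot\mathrm{poly}(n).$$
*For $c\ge n^{1/3}N^{2/3}$, it therefore lies between $\Omega(N/c)$ and $(N/c)\,\mathrm{poly}(n)$.*

*Proof.* The lower bound is Lemma 5 with $a=\lfloor\alpha c\rfloor$ and $b=c$. Enumeration has cost at most $c$.

For the other upper bound, let $r=\lceil16N/((1-\alpha)^2c)\rceil$. If $r\ge N$, evaluate $\varphi$ everywhere. Otherwise, identify $U$ with a field and fix distinct elements $z_1,\dots,z_r$. Let the circuit $\psi(x,y)$ accept when $x+yz_j\in S$ for at least $r(1+\alpha)c/(2N)$ indices $j$. For random $(x,y)$, these points are uniform and pairwise independent.

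If $|S|\le\alpha c$ or $|S|=c$, the number of hits has variance at most $rc/N$. Its mean is on the correct side of the cutoff, at distance at least $r(1-\alpha)c/(2N)$. By Chebyshev's inequality, $\psi$ has density at most $1/4$ in the first case and at least $3/4$ in the second. The second bound extends to $|S|>c$ by monotonicity. Apply Lemma 11 to $\psi$ with $\varepsilon=1/8$, and compare the result with $1/2$. Each use of $\psi$ takes $r$ copies of $\varphi$. □

Plain Monte Carlo sampling solves $\alpha$-PMT with $O(N/c)$ evaluations and no oracle. For large thresholds, then, requiring a canonical answer removes the whole speedup that the NP oracle provides.

## 6 Concluding Remarks

For black-box algorithms, the randomness of a multiplicative estimate cannot be confined to the computation: it must show in the answer. In this model, that proves the separation of MAMC from PACMC proposed by Chakraborty, Meel, and Vardi (2019). Theorem 12 places every other monotone relaxation on one side of the line or the other.

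Three questions remain. First, the exact exponent is open. For $\kappa=2$, Theorem 6 gives $\Omega((2^n/n)^{1/3})$, while running the algorithm of Theorem 13 with $\alpha=1/2$ at every power of two gives $2^{n/2}\mathrm{poly}(n)$. Second, two possible answers are necessary and sufficient for one count, but we do not know how many are needed for a vector of counts. Third, an unconditional canonical counter for explicit formulas may still exist. By Theorem 9, constructing one will require a nonrelativizing technique.
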